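# Exact entropy and mixing conditions for absolutely regular empirical processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Consider the empirical process of a strictly stationary sequence, indexed by a class of functions. We prescribe three upper bounds: a sequence $\beta$ for the $\beta$-mixing coefficients, a square integrable function $Q\ge1$ for the quantile function of the envelope, and a function $H$ for the $\mathcal L_2$-entropy with bracketing. Doukhan, Massart and Rio (1995) obtained the uniform central limit theorem under an integral condition on $(\beta,Q,H)$. Assuming $\int_0^1\beta^{-1}Q^2<\infty$, we show that their condition cannot be weakened: when it fails, some sequence and class obeying the three bounds have an unbounded Gaussian limit.

Our main result determines when irregularity of the limit is the only obstruction. Let $H$ be unbounded and regularly varying at $0$ with index $-2\zeta$, where $0\le\zeta<1$, and put
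$$\kappa(u)=u\,\beta^{-1}(u)\,Q^2(u)\,H\big(\sqrt u\,Q(u)\big).$$
Finite dimensional convergence to a tight Gaussian process implies the uniform central limit theorem, for all sequences and classes obeying the bounds, if and only if, as $u\to0$, $\kappa(u)=o(1)$ in the case $\zeta>0$ and $\kappa(u)=O(1)$ in the case $\zeta=0$. The mixing coefficients need not be summable. For bounded classes with polynomial bracketing numbers, the exact condition is $\beta_n=O(1/(n\log n))$.

*Key words:* Absolute regularity, empirical processes, entropy with bracketing, pregaussian classes, generic chaining, counterexamples.

**RÉSUMÉ.** – On se donne des majorants $\beta$, $Q$ et $H$ pour les coefficients de $\beta$-mélange, les quantiles de l'enveloppe et l'entropie avec crochets dans $\mathcal L_2$. Lorsque $\int_0^1\beta^{-1}Q^2<\infty$, nous montrons que la condition intégrale de Doukhan, Massart et Rio ne peut être affaiblie. Pour $H$ non bornée et à variation régulière d'indice appartenant à $]-2,0]$, nous caractérisons les triplets pour lesquels la convergence fini-dimensionnelle vers un processus gaussien tendu entraîne toujours la convergence fonctionnelle.

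## 1. INTRODUCTION

Let $\xi=(\xi_i)_{i\in\mathbb Z}$ be strictly stationary, with values in a Polish space and marginal law $P$. We write
$$S_n(f)=\sum_{i=1}^nf(\xi_i),\qquad Z_n(f)=n^{-1/2}S_n(f-Pf).$$
The uniform central limit theorem (CLT) over a class $\mathcal F$ is usually deduced from bounds on the dependence, on the envelope and on the entropy. We ask exactly which bounds are enough.

### Independent observations

Ossiander (1987) proved the uniform CLT when the square root of the $\mathcal L_2(P)$-entropy with bracketing is integrable. This assumption does two jobs. It makes the Gaussian limit regular, and it controls $Z_n$ at the small scales where $Z_n$ is not yet Gaussian. Giné and Zinn (1984) separated the two: they assumed that the limit is regular, which is necessary anyway, and looked for what must be added. Andersen, Giné, Ossiander and Zinn (1988) continued in this direction with local bracketing conditions, using Talagrand's (1987) description of regular Gaussian processes. These arguments use the fact that $Z_n$ has the same covariance as its limit.

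### Weakly dependent observations

Doukhan, Massart and Rio (1995), hereafter DMR, extended Ossiander's theorem to $\beta$-mixing sequences. They measured brackets in a norm built from the mixing rate and the quantile function. In terms of the ordinary $\mathcal L_2(P)$-entropy, their result is the integral condition (6.6) of their paper, with explicit forms (2.15)–(2.17). For a bounded class with polynomial bracketing numbers and
$$\beta_n\asymp n^{-1}(\log n)^{-a},\tag{1.1}$$
it requires $a>2$. A single bounded function only requires $a>1$.

For one function, the optimal conditions are known (Doukhan, Massart and Rio, 1994; Bradley, 1997). For classes, later results might suggest that the extra logarithm comes from the method. Improving on Arcones and Yu (1994), Rio (1998) showed that summable coefficients suffice for bounded Vapnik–Chervonenkis classes. Other bracketing theorems appear in Dedecker and Louhichi (2002) and Rio (2017, Chapter 8). More recently, Deb and Mukherjee (2024) studied growth rates outside the Donsker regime, and Dedecker, Kroll, Merlevède and Wendler (2026) adapted the method of DMR to geometric strong mixing. To our knowledge, no converse to the DMR condition for general rates and entropies has been published.

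We first prove such a converse. Our example fails because its Gaussian limit is unbounded, so the question of Giné and Zinn arises: how much can be gained if the limit is known to be regular? The main result answers this exactly for unbounded regularly varying entropies of index greater than $-2$. For bounded classes with polynomial bracketing numbers and the rates (1.1), the two results give three regimes.

| Rate | Uniform CLT |
|---|---|
| $a>2$ | Always holds (DMR). |
| $1\le a\le2$ | May fail. It holds exactly when the finite dimensional laws converge to those of a tight Gaussian process. |
| $a<1$ | May fail even if the finite dimensional laws converge to those of a tight Gaussian process. |

The usual blocking method does not give the positive result. Replacing alternate blocks by independent ones destroys the cancellations between neighbouring blocks, and these may be the reason why the limit is regular. Instead we cut the sample at stopping times that depend on the function. Dependence is charged to one sparse set of bad cuts, which is the same for all functions. This allows chaining in the metric of the limit itself.

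## 2. STATEMENT OF RESULTS

Let $\beta_n(\xi)$ be the total variation distance between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ and the product of their laws. Let $Q_f(u)=\inf\{t\ge0:P(|f|>t)\le u\}$. Let $H_{[\,]}(x,\mathcal F)$ be the logarithm of the least number of brackets $[g,h]$ with $\|h-g\|_2\le x$ needed to cover $\mathcal F$. Probabilities and expectations of suprema are outer ones when necessary.

### Triples and models

A *triple* $(\beta,Q,H)$ consists of:

- a nonincreasing sequence $(\beta_n)_{n\ge0}$ with $\beta_0=1$ and limit $0$;
- a nonincreasing function $Q:\,]0,1]\to[1,\infty[$ with $\int_0^1Q^2<\infty$;
- a nonincreasing function $H:\,]0,\infty[\,\to[1,\infty[$.

For $0<u<1$, set $\beta^{-1}(u)=\min\{n:\beta_n\le u\}$. Thus $\beta^{-1}(u)>n$ if and only if $u<\beta_n$.

A *model* for the triple is a pair $(\xi,\mathcal F)$, where $\mathcal F$ is a class of measurable functions with a finite measurable envelope $F$, such that
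$$\beta_n(\xi)\le\beta_n\ \ (n\ge1),\qquad Q_F\le Q,\qquad H_{[\,]}(\cdot,\mathcal F)\le H.\tag{2.1}$$
The model is *Donsker* if $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process. It is *pregaussian* if the finite dimensional laws of $Z_n$ converge to those of such a process. Every Donsker model is pregaussian.

We shall use the following known result.

**PROPOSITION 1** [Rio (1993); Doukhan, Massart and Rio (1994)]. – *Suppose that $\beta_n(\xi)\le\beta_n$, that $\sum\beta_n<\infty$, and that $\int_0^1\beta^{-1}Q_f^2<\infty$ for each $f\in\mathcal F$. Then the series*
$$\Gamma(f,g)=\sum_{n\in\mathbb Z}\operatorname{Cov}(f(\xi_0),g(\xi_n))$$
*converges absolutely, and the finite dimensional laws of $Z_n$ converge to centered Gaussian laws with covariance $\Gamma$.*

### Arbitrary models

Put
$$V(u)=\Big(\int_0^uQ^2\Big)^{1/2},\qquad R(u)=\Big(\int_0^u\beta^{-1}Q^2\Big)^{1/2}.$$

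**THEOREM 1.** – *Let $(\beta,Q,H)$ be a triple with $R(1)<\infty$. All its models are Donsker if and only if*
$$I:=\int_0^1\sqrt{H(V(u))}\,dR(u)<\infty.\tag{2.2}$$
*If $I=\infty$, there is a model with $\mathcal F$ countable for which $\sup_{\mathcal F}|Z_n|\to\infty$ in probability.*

Condition (2.2) is condition (6.6) of DMR, and its sufficiency is their result. The converse needs no regularity of $\beta$, $Q$ or $H$.

### The main result

**THEOREM 2.** – *Let $(\beta,Q,H)$ be a triple. Assume that $H$ is unbounded and regularly varying at $0$ with index $-2\zeta$, where $0\le\zeta<1$. Let*
$$\kappa(u)=u\,\beta^{-1}(u)\,Q^2(u)\,H\big(\sqrt u\,Q(u)\big).$$
*All pregaussian models of the triple are Donsker if and only if*
$$\limsup_{u\to0}\kappa(u)<\infty\ \text{ when }\zeta=0,\qquad\qquad\lim_{u\to0}\kappa(u)=0\ \text{ when }\zeta>0.\tag{2.3}$$
*If (2.3) fails, there is a pregaussian model which is not Donsker, with $\mathcal F$ countable and $\sum_n\beta_n(\xi)<\infty$.*

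*Remarks.* – Under (2.3), the theorem gives a necessary and sufficient condition for the uniform CLT for each individual sequence and class. Neither $\sum\beta_n<\infty$ nor $R(1)<\infty$ is assumed.

The endpoint differs in the two cases for the following reason. When $H$ is slowly varying, brackets can be shrunk by any fixed factor at no asymptotic cost in entropy, and Poisson tails then give a gain. When $\zeta>0$, the entropy available at smaller scales cancels this gain. The index $\zeta=1$ is covered by Theorem 1 but not by Theorem 2.

### Applications

*1. Envelopes with a weak moment.* – Let $r\in\,]1,\infty]$, $\gamma=1-1/r$ and $Q(u)=u^{-1/(2r)}$. Bounded classes correspond to $\gamma=1$. The condition $R(1)<\infty$ means that $\sum\beta_n^\gamma<\infty$.

**COROLLARY 1.** – *Let $Q$ be as above and let $c>0$.*

*(a) Let $H(x)=1\vee c\log(1/x)$. All pregaussian models are Donsker if and only if $\beta_n^\gamma=O(1/(n\log n))$. When $\sum\beta_n^\gamma<\infty$, all models are Donsker if and only if*
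$$\sum_{n\ge2}\frac1{n\sqrt{\log n}}\Big(\sum_{k\ge n}\beta_k^\gamma\Big)^{1/2}<\infty.\tag{2.4}$$

*(b) Let $H(x)=1\vee cx^{-2\zeta}$ with $0<\zeta<1$, and set $t_n=n\beta_n^{\gamma(1-\zeta)}$. All pregaussian models are Donsker if and only if $t_n\to0$. When $\sum\beta_n^\gamma<\infty$, all models are Donsker if and only if $\sum_{n\ge1}\sqrt{t_n}/n<\infty$.*

*(c) Let $H$ be arbitrary. If $\beta_n=(n+1)^{-b}$ with $b\gamma>1$, all models are Donsker if and only if $\int_0^1x^{-1/(b\gamma)}\sqrt{H(x)}\,dx<\infty$. If $\beta_n=e^{-bn}$ with $b>0$, the exact condition is $\int_0^1\sqrt{H(x)\log(1/x)}\,dx<\infty$.*

So none of the conditions (2.15), (2.16) and (2.17) of DMR can be weakened.

*2. The CLT in $D[0,1]$.* – DMR also treated the following example. Let $(X_i)$ be a strictly stationary sequence of centered càdlàg processes on $[0,1]$, with mixing coefficients at most $\beta_n$, such that
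$$|X_0(t)|\le1,\qquad\mathbb E|X_0(s)-X_0(t)|\le|s-t|.\tag{2.5}$$

**COROLLARY 2.** – *Let $\sum\beta_n<\infty$. The CLT in the uniform norm holds for all such sequences if and only if (2.4) holds with $\gamma=1$. When (2.4) fails, there is a counterexample whose paths are cosines or identically zero.*

*If $\beta_n=O(1/(n\log n))$, summable or not, such a sequence satisfies the CLT as soon as the finite dimensional laws of $n^{-1/2}\sum_{i\le n}X_i$ converge to those of a continuous centered Gaussian process.*

Section 3 contains two inequalities for partial sums. Section 4 combines them with chaining to prove the sufficiency of (2.3). Section 5 constructs the counterexamples and completes the proofs of both theorems. The corollaries are derived in the appendix.

## 3. TWO INEQUALITIES FOR $\beta$-MIXING SUMS

The first lemma says that the variance of the limit law controls the partial sums at all times, up to an additive constant. Doubling arguments for variances are classical under $\rho$-mixing (Ibragimov, 1975). Here we double a bounded functional whose scale changes along the way.

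**LEMMA 1.** – *Suppose that $\beta_q(\xi)\le D/q$ for all $q\ge1$, that $P|g|\le D$, and that $S_n(g)/\sqrt n$ converges in law to $N(0,\sigma^2)$, with $\sigma\ge0$. For each $\lambda\in\,]0,1[$ there is a constant $c$, depending only on $\lambda$ and $D$, such that*
$$\mathbb P\big(|S_k(g)|>c(\sigma\sqrt k+1)\big)\le\lambda\qquad\text{for all }k\ge1.$$

*Proof.* – Let $\chi(x)=1-e^{-x^2/2}$. This function is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\chi(x)\ge(1\wedge x^2)/3$. Moreover $a^2\chi(x/a)$ is nondecreasing in $a>0$.

Let $X,X'$ be independent with the same law, and let $h=\mathbb E\chi(X)$. We first show that
$$\mathbb E\chi(X+X')\ge2x-64x^2\qquad\text{for }0\le x\le h\wedge2^{-15}.\tag{3.1}$$
Let $\psi(t)=\mathbb E(1-\cos tX)$ and let $\mathcal N$ be standard normal. Then $h=\mathbb E\psi(\mathcal N)$ and $0\le\psi(t)\le3(2+t^2/2)h$. Since $\operatorname{Re}(z^2)\le(\operatorname{Re}z)^2$,
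$$\mathbb E\chi(X+X')\ge\mathbb E\big[1-(1-\psi(\mathcal N))^2\big]\ge2h-64h^2.$$
This gives (3.1) when $h\le1/64$. Next, one of the two closed half-lines contributes at least $h/2$ to $\mathbb E\chi(X)$, and so has probability at least $h/2$. Restricting both variables to it gives $\mathbb E\chi(X+X')\ge h^2/4$. This proves (3.1) when $h>1/64$.

Put $h_N(a)=\mathbb E\chi(S_N(g)/a)$. Shifting the second half of $S_{2N}(g)$ by $q$ places changes the sum by at most $2qD$ in $\mathcal L_1$. The two halves are then independent up to $D/q$ in total variation. Take $q=\lceil\sqrt a\,\rceil$. For $a\ge1$ and $0\le x\le h_N(a)\wedge2^{-15}$, we obtain
$$h_{2N}(a)\ge2x-64x^2-5D/\sqrt a.\tag{3.2}$$

Let $\varepsilon=(\lambda/3)\wedge2^{-15}$ and $a_*=1\vee(150D/\varepsilon)^2$. Suppose that $h_k(a)\ge\varepsilon$ for some $a\ge a_*$. Fix an integer $J\ge1$, and for $0\le j\le6J$ set
$$a_j=a\,2^{3(j\wedge5J)/5},\qquad y_j=2^ja^2/a_j^2.$$
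Thus $y_j=2^{-j/5}$ for $j\le5J$, and $y_j=2^{j-6J}$ afterwards. In particular
$$y_j\le1,\qquad\sum_{j<6J}y_j\le9,\qquad y_j\sqrt{a_j}\ge2^{j/10}\sqrt a.$$
Define $z_0=\varepsilon$ and
$$z_{j+1}=z_j-32\varepsilon^2y_j-\frac{5D}{2y_j\sqrt{a_j}}.$$
The total decrease is at most $288\varepsilon^2+75D/(2\sqrt a)\le\varepsilon/2$. So all the $z_j$ lie in $[\varepsilon/2,\varepsilon]$.

We claim that $h_{2^jk}(a_j)\ge y_jz_j$. This holds for $j=0$. If it holds for $j$, then (3.2) gives $h_{2^{j+1}k}(a_j)\ge2y_jz_{j+1}$. Since $a^2h_N(a)$ is nondecreasing in $a$, the claim follows for $j+1$.

At $j=6J$, with $N=2^{6J}k$, the claim gives $h_N(a\sqrt{N/k})\ge\varepsilon/2$. Letting $J\to\infty$,
$$\varepsilon/2\le\mathbb E\chi(\sigma\sqrt k\,\mathcal N/a)\le\sigma^2k/(2a^2).$$
This is false for $a=a_*+\sigma\sqrt{k/\varepsilon}$. For that value we therefore have $h_k(a)<\varepsilon$, and so $\mathbb P(|S_k(g)|>a)\le3\varepsilon\le\lambda$. ∎

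The second lemma turns a bound on the quantiles of short sums into an exponential inequality. The repeated stopping is in the spirit of Hoffmann-Jørgensen (1974), and one step is Ottaviani's argument, used under mixing by Bücher (2015). The feature we need is that the random variable $A$ below does not depend on $g$.

Fix integers $n,q\ge1$, a number $\rho>0$ and a measurable function $\bar F\ge0$. Put
$$n'=\lceil n/q\rceil,\qquad B_j=\sum_{(j-1)q<i\le jq}\bar F(\xi_i),\qquad p=\beta_q(\xi)+\mathbb P(B_1>\rho).$$

**LEMMA 2.** – *There is a random variable $A\ge0$ with $\mathbb EA\le6pn'$ and the following property. Let $\theta\ge2$, $b>0$, $y>0$, and let $L\ge1$ be an integer. Let $|g|\le\bar F$, and assume that*
$$\mathbb P(|S_{kq}(g)|>b)\le e^{-\theta}/4\qquad(1\le k\le L).\tag{3.3}$$
*Then, with probability at least $1-e^{-y}$,*
$$|S_n(g)|\le2(2b+3\rho)\Big(1+\frac{n'}L+2A+\frac y\theta\Big)+\sum_{j=1}^{n'}(B_j-\rho)_+.\tag{3.4}$$

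*Proof.* – Let $X_j=(\xi_{(j-1)q+1},\dots,\xi_{jq})$ and $\mathcal A_j=\sigma(X_i:i\le j)$. Write $\lambda=e^{-\theta}/4$.

*Bad indices.* Fix $j$. Let $\mathsf P$ be the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+2}$, and let $\mathsf P'$ be the product of their laws. Let $\mathcal G_k$ be generated by the coordinates $i\le j$ and $j+2\le i\le j+1+k$. Let $\phi_k$ and $\phi'_k$ be the densities of $\mathsf P$ and $\mathsf P'$ on $\mathcal G_k$ with respect to $\mathsf P+\mathsf P'$. Define
$$\tau_j=\inf\{k\ge1:\phi_k>2\phi_k'\}.$$
Summing over the values of $\tau_j$ gives $\mathsf P(\tau_j<\infty)\ge2\mathsf P'(\tau_j<\infty)$. Hence $\mathbb P(\tau_j<\infty)\le2\beta_q(\xi)$. Also $\phi_k\le2\phi'_k$ on $\{\tau_j>k\}$, so that
$$\mathbb P(E\cap\{\tau_j>k\}\mid\mathcal A_j)\le2\,\mathbb P(E)\qquad\text{for }E\in\sigma(X_{j+2},\dots,X_{j+1+k}).\tag{3.5}$$

Let $d_j$ be the total variation distance between the conditional law of $(X_i)_{i\ge j+2}$ given $\mathcal A_j$ and its unconditional law. Then $\mathbb Ed_j\le\beta_q(\xi)$. For $i\le j$, put
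$$w_{i,j}=\mathbb E\big(d_j+\mathbb 1_{B_{j+1}>\rho}\mid X_i,\dots,X_j\big).$$
As $i$ decreases, this is a nonnegative martingale with mean at most $p$. Doob's inequality gives $\mathbb P(\sup_iw_{i,j}>1/4)\le4p$.

Call $j$ *bad* if $\tau_j<\infty$ or $\sup_iw_{i,j}>1/4$. Let $A$ be the number of bad indices in $[0,n'[$. Then $\mathbb EA\le6pn'$.

*Trials.* Let $Y_j$ be the sum of $g$ over the block $X_j$. A trial starting at $j$ skips block $j+1$ and follows the sums
$$W_k=Y_{j+2}+\dots+Y_{j+1+k}.$$
It stops at the first $k\le L$ with $|W_k|>2b+\rho$, or at $k=L$ if there is none. It then ends at the index $j+1+k$, where the next trial starts. The first trial starts at $0$. The endpoints are stopping times for $(\mathcal A_j)$.

For the trial starting at $j$ and for $k\le L$, let $E_k$ be the event that the first crossing occurs at $k$ and $w_{j+2,j+1+k}\le1/4$. This event depends only on $X_{j+2},\dots,X_{j+1+k}$. Call the trial *charged* if $E_k\cap\{\tau_j>k\}$ occurs for some $k\le L$.

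Let $k<L$ and $i=j+1+k$. Write $W_L=W_k+Y_{i+1}+W'$. By (3.3), $\mathbb P(|W'|>b\mid\mathcal A_i)\le\lambda+d_i$. Therefore, on $E_k$,
$$\mathbb P\big(|W'|>b\text{ or }B_{i+1}>\rho\mid X_{j+2},\dots,X_i\big)\le\lambda+\tfrac14\le\tfrac12.$$
If $E_k$ occurs and neither of these two events does, then $|W_L|>b$. Hence
$$\mathbb P(E_k)\le2\,\mathbb P(E_k\cap\{|W_L|>b\}),$$
and this is also true for $k=L$. The $E_k$ are disjoint, so $\sum_k\mathbb P(E_k)\le2\lambda$. By (3.5), the conditional probability that a trial is charged, given the past at its start, is at most $4\lambda=e^{-\theta}$.

*Counting the trials.* Let $C_\nu$ be the number of charged trials among the first $\nu$. By the last bound, $2^{-\nu}e^{\theta C_\nu}$ is a nonnegative supermartingale starting at $1$. Since $\theta\ge2$, with probability at least $1-e^{-y}$ we have
$$C_\nu\le\nu/2+y/\theta\qquad\text{for all }\nu.\tag{3.6}$$

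Let $N$ be the number of trials needed to reach $n'$. An uncharged trial among the first $N-1$ either covers $L+1$ blocks, or starts or ends at a bad index in $[0,n'[$. Thus $N\le1+n'/L+2A+C_N$. Under (3.6),
$$N\le2(1+n'/L+2A+y/\theta).$$

The part of $S_n(g)$ within one trial consists of at most three pieces: the skipped block, a sum $W_k$ with $|W_k|\le2b+\rho$, and one further block. The last block involved may be incomplete. Bounding the contribution of each of the two single blocks by $\rho+(B_j-\rho)_+$ gives (3.4). ∎

## 4. PROOF OF THEOREM 2: SUFFICIENCY

We use three known results. The constants in them are universal.

**(A)** [Talagrand (1987, 2005).] Let $Z$ be a centered Gaussian process on a finite set $T$, with canonical pseudo-metric $d$. There are subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$ such that
$$\max_{t\in T}\sum_{k\ge0}2^{k/2}d(t,T_k)\le C\,\mathbb E\max_T|Z|.$$

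**(B)** [van der Vaart and Wellner (1996), Lemma 3.4.2.] Consider $N$ independent observations with law $P$, and a class $\mathcal G$ whose members satisfy $\|g\|_2\le x$ and $\|g\|_\infty\le a$. If $J\ge\int_0^x\sqrt{1+H_{[\,]}(t,\mathcal G)}\,dt$, then
$$\mathbb E\sup_{\mathcal G}|Z_N|\le CJ\Big(1+\frac{aJ}{x^2\sqrt N}\Big).$$

**(C)** [Berbee (1979); DMR, Proposition 2.] Along an arithmetic progression of step $q$, the $\xi_i$ can be coupled with independent variables $\xi_i^*$ of law $P$ so that $\mathbb P(\xi_i\ne\xi_i^*)\le\beta_q$.

Assume (2.3), and fix a pregaussian model with limit $Z$. For a linear combination $h$ of elements of $\mathcal F$, let $\sigma(h)$ be the standard deviation of the limit $Z(h)$ of $Z_n(h)$.

Fix parameters
$$K>\limsup_{u\to0}\kappa(u),\qquad0<\delta<1,\qquad\theta\ge2,\qquad0<\eta\le1,$$
with the restriction that $\eta=1$ if $\zeta>0$. Fix also a finite partition $\mathcal P$ of $\mathcal F$. Choose a point in each cell, and let $\pi_0f$ be the point chosen in the cell of $f$. Put
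$$\mu=\mathbb E\sup\{|Z(f)-Z(f')|:f,f'\text{ in the same cell}\}.$$
Since $Z$ is a tight Gaussian element, $\mu$ can be made arbitrarily small by the choice of $\mathcal P$.

Below, $C$ depends only on $Q$ and $\zeta$. The constant $C'$ may also depend on $\beta,K,\delta,\theta$, but not on $\mathcal P$ or $n$. We shall prove that, for every $\varepsilon>0$,
$$\limsup_n\mathbb P\Big(\sup_f|Z_n(f-\pi_0f)|>\varepsilon\Big)\le e^{-\theta}+\frac C\varepsilon\Big(\delta+\frac K{\delta\theta}+e^\theta\eta\sqrt K\Big)+\frac{C'\mu}\varepsilon.\tag{4.1}$$

The right side can be made arbitrarily small. If $\zeta=0$, keep $K$ fixed and choose $\delta$, $\theta$, $\eta$ and $\mathcal P$ in this order. If $\zeta>0$, every $K>0$ is allowed, and we choose $\delta$, $\theta$, $K$ and $\mathcal P$ in this order. So (4.1) gives asymptotic tightness by the finite partition criterion (van der Vaart and Wellner, 1996, Theorem 1.5.6), and the model is Donsker.

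### Choice of the scale

Let $G(v)=\int_0^vQ$. For large $n$, define $u$, $s$ and $m$ by
$$G(u)=\frac\delta{\sqrt n},\qquad s=\sup_{v\le u}\sqrt v\,Q(v),\qquad m=H(s).$$
As $n\to\infty$, $u\to0$. Since $Q$ is square integrable, $s\to0$, and hence $m\to\infty$.

**CLAIM 1.** – *We have $\sup_qq\beta_q<\infty$ and $mG(u)\to0$. For large $n$,*
$$\beta^{-1}(u)\,s^2m\le K,\qquad\quad\beta^{-1}(v)Q(v)G(v)\le2K/m\quad(0<v\le u).\tag{4.2}$$

*Proof.* – For large $n$ and $v\le u$, we have $\kappa(v)\le K$ and $H(\sqrt vQ(v))\ge m$. Hence
$$v\beta^{-1}(v)Q^2(v)\le K/m.$$
The first part of (4.2) follows because $\beta^{-1}$ is nonincreasing. For $w\le v$ we also get $Q(w)\le(K/(m\beta^{-1}(v)))^{1/2}w^{-1/2}$. Using this at $w=v$ and integrating it over $]0,v]$ gives the second part.

Since $Q\ge1$ and $m\ge1$, we have $v\beta^{-1}(v)\le K$ for small $v$. Thus $\beta_q=O(1/q)$. Finally, $s\ge\sqrt u$ and $G(u)\le2s\sqrt u\le2s^2$. So $mG(u)\le2s^2H(s)$, which tends to $0$ because $\zeta<1$. ∎

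We have $H(\eta s)/m\to1$, since either $\eta=1$ or $H$ is slowly varying. Refine $\mathcal P$ using a covering by brackets of size $\eta s$. For large $n$, this gives at most $e^{2m}$ pieces. Choose a point in each piece, and let $\pi f$ be the point chosen in the piece of $f$. On the $j$-th piece,
$$|f-\pi f|\le\Delta_j\le2F,\qquad\|\Delta_j\|_2\le\eta s,$$
for some measurable $\Delta_j$. We treat $f-\pi f$ and $\pi f-\pi_0f$ separately.

### Control of $f-\pi f$

Let $q=\beta^{-1}(u)$, $M=Q(u)$ and $J=2\int_0^{\eta s}\sqrt H$. Karamata's theorem gives $J\le C\eta s\sqrt m$ for large $n$. By (4.2),
$$J\sqrt q\le C\eta\sqrt K,\qquad qMm\le2K\sqrt n/\delta.\tag{4.3}$$
In particular, $q\le n$ for large $n$.

Split $\{1,\dots,n\}$ into $q$ progressions of step $q$, and apply (C) to each. The integral of $F(\xi_i)$ or $F(\xi_i^*)$ over an event of probability at most $u$ is at most $G(u)$. So the substitution changes $\sup_f|Z_n(f-\pi f)|$ by at most $4\sqrt n\,G(u)=4\delta$ in expectation.

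Consider one progression, with $N\le2n/q$ terms, and set $a=(\eta s)^2\sqrt N/J$. On the $j$-th piece, split $f-\pi f$ according to whether $\Delta_j\le a$.

The functions $(f-\pi f)\mathbb 1_{\Delta_j\le a}$, over all pieces, form a class whose entropy with bracketing is at most $H(t)+2m\le3H(t)$ for $t\le\eta s$. By (B), the supremum of their centered sums has expectation at most $CJ\sqrt N$.

For the other part, let $h_j=(\Delta_j\wedge2M)\mathbb 1_{\Delta_j>a}$. Then
$$|f-\pi f|\mathbb 1_{\Delta_j>a}\le h_j+2(F-M)_+,\qquad N\,Ph_j\le J\sqrt N,\qquad P(F-M)_+\le G(u).$$
Since $0\le h_j\le2M$, convexity gives
$$\mathbb E\exp\Big(\frac\theta{2M}\sum_ih_j(\xi_i^*)\Big)\le\exp\Big(\frac{e^\theta J\sqrt N}{2M}\Big).$$
Summing over the pieces and using Jensen's inequality,
$$\mathbb E\max_j\sum_ih_j(\xi_i^*)\le4Mm/\theta+e^\theta J\sqrt N.$$
After adding the centering terms, one progression contributes at most $C(e^\theta J\sqrt N+Mm/\theta+NG(u))$. We sum over the progressions and use (4.3):
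$$\mathbb E\sup_f|Z_n(f-\pi f)|\le C\Big(\delta+\frac K{\delta\theta}+e^\theta\eta\sqrt K\Big).\tag{4.4}$$

### Control of $\pi f-\pi_0f$

Let $T=\{\pi f-\pi_0f:f\in\mathcal F\}\cup\{0\}$. Then $|T|\le e^{3m}$ and $\mathbb E\max_T|Z|\le\mu$. Define $k^*$ by $6m\le2^{k^*}<12m$.

In (A), we may replace $T_0$ by $\{0\}$ at the cost of changing the constant, and we may take $T_{k^*}=T$. So each $t\in T$ can be written $t=t_1+\dots+t_{k^*}$, where $t_k\in T_k-T_{k-1}$ and
$$\sum_k2^{k/2}\sigma(t_k)\le C\mu.\tag{4.5}$$
The link $t_k$ takes at most $\exp(2^{k+1})$ values as $t$ ranges over $T$.

Let $c_1=4+4G(1)$. The functions $g=(t_k-Pt_k)/c_1$ are bounded in absolute value by $\bar F=4(F+PF)/c_1$, and $Q_{\bar F}\le Q$. We apply Lemma 2 to them, with parameters depending on $k$.

Put $\alpha_k=2^{k-k^*}$, and define $v_k\le u$ by $G(v_k)=\alpha_k^{3/4}\delta/\sqrt n$. Set
$$M_k=Q(v_k),\qquad q_k=\Big\lceil\frac{2K}{mM_kG(v_k)}\Big\rceil,\qquad\rho_k=2q_kM_k.$$
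By (4.2), the number inside the ceiling is at least $\beta^{-1}(v_k)\ge1$. Hence $\beta_{q_k}\le v_k$, and
$$\frac{4K}{mG(v_k)}\le\rho_k\le\frac{8K}{mG(v_k)}=\frac{8K\sqrt n}{\delta m}\,\alpha_k^{-3/4}.\tag{4.6}$$
By Claim 1, $\min_k\rho_k\to\infty$. Also $2^kq_k\le96K\sqrt n/\delta\le n$ for large $n$, so $n'_k=\lceil n/q_k\rceil\le2n/q_k$.

Let $p_k$ and $A_k$ be the quantities of Lemma 2 for $(q_k,\rho_k)$, and let $U_k$ be the last sum in (3.4). We have $P(\bar F-M_k)_+\le G(v_k)-v_kM_k$. Markov's inequality gives
$$p_k\le v_k+\frac{P(\bar F-M_k)_+}{M_k}\le\frac{G(v_k)}{M_k}.$$
Consequently
$$\mathbb EA_k\le24\,nG(v_k)/\rho_k,\qquad\mathbb EU_k\le2nG(v_k).$$
With (4.6), the first bound gives $2^{-k}\mathbb EA_k\le\delta^2\alpha_k^{1/2}/K$. Summing geometric series, we obtain
$$\sum_k2^{-k}\mathbb EA_k\le\frac{C\delta^2}K,\qquad\sum_k\mathbb E(\rho_kA_k+U_k)\le C\delta\sqrt n,\tag{4.7}$$
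$$\sum_k2^k\rho_k\le\frac{CK\sqrt n}\delta,\qquad\sum_k\rho_k\le\frac{CK\sqrt n}{\delta\,m^{1/4}}.\tag{4.8}$$

Take $L_k=\lceil\theta n_k'2^{-k}\rceil$. Then $n'_k/L_k\le2^k/\theta$ and $L_kq_k\le3\theta n2^{-k}$. By Claim 1, Lemma 1 applies to all the functions $g$ with a common $D$. It shows that (3.3) holds with
$$b=C'\big(\sigma(t_k)\sqrt{n2^{-k}}+1\big).$$
For large $n$, the additive constant in $b$ is smaller than every $\rho_k$.

Apply Lemma 2 with $y=\theta+2^{k+2}$ to every link at level $k$. The total probability of failure is at most $\sum_{k\ge1}\exp(-\theta-2^{k+1})\le e^{-\theta}$. Outside this event, for all $t$ and $k$,
$$|Z_n(t_k)|\le C\Big(1+\frac{2^k}\theta+A_k\Big)\Big(C'2^{-k/2}\sigma(t_k)+\frac{\rho_k}{\sqrt n}\Big)+\frac{CU_k}{\sqrt n}.$$
Summing over $k$ and using (4.5),
$$\max_T|Z_n|\le C'\mu\Big(1+\sum_k2^{-k}A_k\Big)+\frac C{\sqrt n}\sum_k\Big[\Big(1+\frac{2^k}\theta+A_k\Big)\rho_k+U_k\Big].$$
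By (4.7) and (4.8), the right side has expectation at most
$$C'\mu+C\Big(\delta+\frac K{\delta\theta}\Big)+o(1).$$
Together with (4.4) and Markov's inequality, this proves (4.1). ∎

## 5. THE COUNTEREXAMPLES

### A stationary sequence with long runs

All our examples use one construction. As in the Markov chains of Doukhan, Massart and Rio (1994), rare states are held for a long time. We place the runs by a Poisson process, so that the mixing bound holds at every lag and for every rate.

Let $\nu$ be a measure on $]0,1[$ with $\nu(]0,v])\le v$ for all $v$, and write $\ell(v)=\beta^{-1}(v)$. Consider a Poisson process of points $(j,v,z)$ in $\mathbb Z\times\,]0,1[\,\times[-1,1]$ with intensity
$$\text{counting measure}\ \otimes\ \frac{\nu(dv)}{4\ell(v)}\ \otimes\ \frac{dz}2.$$
We call such a point a *run*. It covers the sites $j,\dots,j+\ell(v)-1$. The mean number of runs covering a given site is at most $1/4$.

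Set $\xi_i=(v,z)$ if exactly one run covers $i$ and its marks are $(v,z)$. Otherwise set $\xi_i=\partial$, an isolated extra point. This sequence is strictly stationary. All functions below vanish at $\partial$ and satisfy
$$|f(v,z)|\le Q(v),\qquad\int_{-1}^1f(v,z)\,dz=0.\tag{5.1}$$
Write $\langle f,g\rangle_v=\frac12\int_{-1}^1f(v,z)g(v,z)\,dz$.

**LEMMA 3.** – *(a) Off $\partial$, $P\le\frac14\nu(dv)\otimes\frac{dz}2$. The envelope $F(v,z)=Q(v)$, $F(\partial)=0$, satisfies $Q_F\le Q$.*

*(b) For $n\ge1$, $\beta_n(\xi)\le\frac12\nu(\ell>n)\le\beta_n$.*

*(c) Suppose that $\int\ell Q^2\,d\nu<\infty$. There is a function $\omega$ with $\ell/8\le\omega\le\ell/4$ such that, for all $f,g$ satisfying (5.1),*
$$\Gamma(f,g)=\int\omega(v)\langle f,g\rangle_v\,\nu(dv).$$

*Proof.* – The marks of the runs covering $0$ have intensity $\frac14\nu\otimes\frac{dz}2$. This gives the bound on $P$. It follows that $P(F>Q(w))\le\nu(]0,w[)\le w$, which proves (a).

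For (b), divide the runs into those covering both $0$ and $n$, the other runs meeting $]-\infty,0]$, and the rest. These three families are independent. The past depends only on the first two, and the future from time $n$ only on the first and third. If the future is computed with an independent copy of the first family, it becomes independent of the past. This changes nothing when both copies are empty. Each copy has mean size at most $\nu(\ell>n)/4$, which gives the first inequality. The second holds because $\{\ell>n\}=\,]0,\beta_n[$.

For (c), condition on everything except the marks $z$. By (5.1), only the event that the same run determines $\xi_0$ and $\xi_n$ contributes to the covariance. The Mecke formula for Poisson processes gives
$$\mathbb Ef(\xi_0)g(\xi_n)=c_n\int\frac{(\ell(v)-|n|)_+}{4\ell(v)}\langle f,g\rangle_v\,\nu(dv).$$
Here $c_n\in[1/2,1]$ is the probability that no run covers $0$ or $n$. It remains to use $\sum_{n\in\mathbb Z}(\ell-|n|)_+=\ell^2$. ∎

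### Proof of Theorem 1

We recall why (2.2) is sufficient. Theorem 1 of DMR gives the uniform CLT when $\sum\beta_n<\infty$ and the square root of the entropy with bracketing for the norm $\|h\|_{2,\beta}=(\int_0^1\beta^{-1}Q_h^2)^{1/2}$ is integrable. Here $\sum\beta_n\le R^2(1)<\infty$. If $0\le h\le2F$ and $\|h\|_2\le V(u)$, then
$$\|h\|_{2,\beta}^2=\sum_{n\ge0}\int_0^{\beta_n}Q_h^2\le4\sum_{n\ge0}V^2(u\wedge\beta_n)=4R^2(u).$$
So the entropy for that norm at $2R(u)$ is at most $H(V(u))$, and their theorem applies.

Now let $I=\infty$, and take for $\nu$ the Lebesgue measure. For $k\ge0$, define $v_k$ by $R(v_k)=2^{-k}R(1)$. Put
$$h_k=\lfloor H(V(v_k))\rfloor,\qquad d_k=h_k-h_{k-1},\qquad h_{-1}=0.$$
Let $\epsilon_{k,j}$ be distinct Rademacher functions on $[-1,1]$, and set
$$e_{k,j}(v,z)=\tfrac12Q(v)\,\mathbb 1_{v_{k+1}<v\le v_k}\,\epsilon_{k,j}(z),\qquad1\le j\le2^{d_k}.$$
Let $\mathcal F$ consist of the sums $\sum_{k\ge0}e_{k,j_k}$ in which $j_k=1$ for all large $k$. This class is countable and satisfies (5.1).

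Suppose that $V(v_{k+1})\le x<V(v_k)$. Fixing $j_0,\dots,j_k$ determines a bracket of width $Q(v)\mathbb 1_{v\le v_{k+1}}$, whose norm is at most $x$. There are $2^{h_k}\le e^{H(x)}$ such brackets. For $x\ge V(1)$, one bracket suffices. So $(\xi,\mathcal F)$ is a model.

By Proposition 1, the finite dimensional laws converge to those of a Gaussian process $Z$ with covariance $\Gamma$. By Lemma 3(c), the variables $Z(e_{k,j})$ are independent. Their variances depend only on $k$ and are at least a positive constant times $4^{-k}$. The expected maximum of $2^d$ independent standard normal variables is at least a constant times $\sqrt d$. Hence, for some $c>0$,
$$\mathbb E\sup_{\mathcal F}Z\ge c\sum_k2^{-k}\sqrt{d_k}.$$
On the other hand, $\sqrt{h_k}\le\sum_{i\le k}\sqrt{d_i}$, so
$$I\le R(1)\sum_k2^{-k}\sqrt{2h_k}\le2\sqrt2\,R(1)\sum_k2^{-k}\sqrt{d_k}.$$
Thus $\mathbb E\sup_{\mathcal F}Z=\infty$. By the zero-one law and the integrability theorem for Gaussian suprema (Fernique, 1975), $\sup_{\mathcal F}|Z|=\infty$ almost surely. Finite dimensional convergence now shows that $\sup_{\mathcal F}|Z_n|\to\infty$ in probability. ∎

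### Proof of Theorem 2: necessity

Assume that (2.3) fails. The class will be a quantitative version of the familiar class of finite sets. Its members have small supports, but they can be fitted to the runs that occur in the sample.

**CLAIM 2.** – *There are $c>0$, numbers $u_k\in\,]0,1/2]$ and integers $m_k\ge2^k$, for $k\ge1$, with the following properties. Write $\ell_k=\beta^{-1}(u_k)$, $M_k=Q(u_k)$ and $s_k=\sqrt{u_k}M_k$. Then $u_{k+1}\le u_k/2$, $s_{k+1}\le s_k/2$, and*
$$u_k\ell_kM_k^2m_k\ge2c,\qquad\quad i\,m_k\le\tfrac12H\big(2^{-(i-1)/2}s_k\big)\quad(1\le i\le k+1).\tag{5.2}$$

*Proof.* – If $\zeta=0$, then $\kappa$ is unbounded near $0$. Choose $u_k$ with $\kappa(u_k)\ge k+1$, and take $m_k=\lfloor H(s_k)/(2k+2)\rfloor$.

If $\zeta>0$, choose $u_k$ with $\inf_k\kappa(u_k)>0$. Potter's bounds (Bingham, Goldie and Teugels, 1987) give $H(tx)\ge\frac12t^{-\zeta}H(x)$ for small $x$ and all $t\le1$. So we may take $m_k=\lfloor c_0H(s_k)\rfloor$, with $c_0=\inf_{i\ge1}2^{\zeta(i-1)/2}/(4i)>0$.

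In both cases $\sqrt uQ(u)\to0$ and $H$ is unbounded. All the requirements therefore hold if $u_k$ decreases fast enough. ∎

Define $w_k\le u_k/2$ by
$$w_k\ell_kM_k^2m_k=c,\tag{5.3}$$
and take $\nu=\sum_kw_k\delta_{u_k}$. Then $\nu(]0,v])\le v$, and $\int\ell Q^2d\nu=c\sum_k1/m_k<\infty$. Since $Q\ge1$, Lemma 3(b) gives $\sum_n\beta_n(\xi)<\infty$.

Divide $]0,1]$ into $m_k$ equal intervals $I_{k,a}$. Divide each of them into $2^k$ equal intervals $I_{k,a,b}$. Put
$$e_{k,a,b}(v,z)=M_k\,\mathbb 1_{v=u_k}\,\operatorname{sign}(z)\,\mathbb 1_{|z|\in I_{k,a,b}}.$$
Let $\mathcal F_k$ consist of the $2^{(k+1)m_k}$ functions $\sum_{a=1}^{m_k}\pm e_{k,a,b_a}$, and let $\mathcal F=\bigcup_k\mathcal F_k$. These functions satisfy (5.1).

*Entropy.* Fix $x>0$. All the classes $\mathcal F_k$ with $s_k\le x$ lie in the single bracket with endpoints $\pm\sum_{s_k\le x}M_k\mathbb 1_{v=u_k}$. By Lemma 3(a), its squared size is at most $\sum_{s_k\le x}s_k^2/2\le x^2$.

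Suppose that $s_k>x$, and let $i\ge1$ be the least integer with $2^{-i/2}s_k\le x$.

- If $i\le k$, divide each $I_{k,a}$ into $2^i$ equal intervals, select one of them for each $a$, and let $E$ be their union. The bracket with endpoints $\pm M_k\mathbb 1_{v=u_k,\,|z|\in E}$ has size at most $2^{-i/2}s_k\le x$. These $2^{im_k}$ brackets cover $\mathcal F_k$.
- If $i>k$, use each member of $\mathcal F_k$ as its own bracket.

In both cases, (5.2) shows that at most $2^{H(x)/2}$ brackets are used. Also $H(s_k)\ge k$, so at most $H(x)$ indices satisfy $s_k>x$. The total number of brackets is at most $1+H(x)2^{H(x)/2}\le e^{H(x)}$. Thus $(\xi,\mathcal F)$ is a model.

*The model is pregaussian.* Each $f\in\mathcal F$ is bounded and $\sum\beta_n(\xi)<\infty$. Proposition 1, applied with the actual coefficients of $\xi$, gives a finite dimensional Gaussian limit $Z$. By Lemma 3(c) and (5.3),
$$\operatorname{Var}Z(e_{k,a,b})\le\frac{w_k\ell_kM_k^2}{4m_k2^k}=\frac c{4m_k^22^k}.$$
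Hence
$$\mathbb E\max_{\mathcal F_k}|Z|\le\sum_a\mathbb E\max_b|Z(e_{k,a,b})|\le\sqrt{c(k+1)2^{-k}}.\tag{5.4}$$
These bounds are summable in $k$. So $Z$ is an almost surely convergent series of finite dimensional random elements of $\ell^\infty(\mathcal F)$, and it is tight.

*The model is not Donsker.* Fix $k$ and drop it from the notation. Let $n=\lceil m\ell/(2w)\rceil$. Since $w\le1/4$, we have $2\ell\le n\le m\ell/w$.

Say that a run has *type* $a$ if $v=u_k$ and $|z|\in I_{k,a}$. Runs of a given type start at rate $\varrho=w/(4\ell m)$ per site, and
$$(n-\ell+1)\varrho\ge1/16,\qquad(n+\ell-1)\varrho\le1/4.$$
Call $a$ *visible* if exactly one run of type $a$ meets $[1,n]$, and this run is alone on at least $\ell/2$ sites of $[1,n]$.

The probability that some run of type $a$ meets $[1,n]$ is at most $1/4$. By Markov's inequality, the probability that more than half of a given interval of length $\ell$ is covered by runs is at most $1/2$. Apply the Mecke formula to the runs of type $a$ contained in $[1,n]$:
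$$\mathbb P(a\text{ is visible})\ge(n-\ell+1)\varrho\,\Big(1-\frac14-\frac12\Big)\ge\frac1{64}.$$
So, with probability at least $1/128$, at least $m/128$ types are visible.

A visible type satisfies $\max_b|S_n(e_{k,a,b})|\ge M\ell/2$. On the preceding event, (5.3) therefore gives
$$\max_{\mathcal F_k}Z_n=\frac1{\sqrt n}\sum_a\max_b|S_n(e_{k,a,b})|\ge\frac{mM\ell}{256\sqrt n}\ge\frac{\sqrt c}{256}.$$
The sample sizes $n=n_k$ tend to infinity. If $Z_n$ converged weakly, the portmanteau theorem would give
$$\mathbb P\Big(\sup_{k\ge k_0}\max_{\mathcal F_k}|Z|\ge\frac{\sqrt c}{256}\Big)\ge\frac1{128}\qquad\text{for every }k_0.$$
This contradicts (5.4), and the proof of Theorem 2 is complete. ∎

## 6. APPENDIX

### A. Proof of Corollary 1

Let $\phi$ be continuous and increasing near $0$, with $\phi(0)=0$. The definition of $\beta^{-1}$ gives
$$\limsup_{u\to0}\beta^{-1}(u)\phi(u)=\limsup_{n\to\infty}n\phi(\beta_n).$$
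In case (a), $\kappa(u)\asymp\beta^{-1}(u)u^\gamma\log(1/u)$, and $n\beta_n^\gamma\log(1/\beta_n)=O(1)$ is equivalent to $\beta_n^\gamma=O(1/(n\log n))$. In case (b), $\kappa(u)\asymp\beta^{-1}(u)u^{\gamma(1-\zeta)}$. The statements on pregaussian models now follow from Theorem 2.

For the other statements, put $a_n=V^2(\beta_n)=\beta_n^\gamma/\gamma$ and
$$\Phi(x)=\Big(\sum_{n\ge0}x^2\wedge a_n\Big)^{1/2}.$$
Then $R=\Phi\circ V$. By Fubini's theorem, $I$ is finite exactly when $\Phi$ is integrable near $0$ for the measure $-d\sqrt H$.

In case (a), this measure is a multiple of $dx/(x\sqrt{\log(1/x)})$. Since $(a_n)$ is nonincreasing and summable, $a_n\le1/n$ for large $n$. For such $n$,
$$\Phi^2(n^{-1/2})\ge\sum_{k\ge n}a_k,\qquad\Phi^2(1/n)\le\frac1n+\sum_{k\ge n}a_k.$$
Comparing integrals with series shows that $I<\infty$ is equivalent to (2.4).

In case (b), the measure is a multiple of $x^{-1-\zeta}dx$. We have
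$$\frac x2\sum_{n\ge1}n^{-1/2}\mathbb 1_{a_n>x^2}\le\Phi(x)\le x+\sum_{j\ge0}2^{j/2}\big(x\wedge\sqrt{a_{2^j}}\big).$$
Integrating shows that $I<\infty$ is equivalent to $\sum n^{-1/2}a_n^{(1-\zeta)/2}<\infty$, which is the stated condition.

In both parts of (c), $R^2\asymp\beta^{-1}V^2$. Since $R\,dR=\beta^{-1}V\,dV$, we get $dR\asymp\sqrt{\beta^{-1}}\,dV$. It remains to substitute $x=V(u)\asymp u^{\gamma/2}$. ∎

### B. Proof of Corollary 2

Under (2.5), the expected variation of $X_0$ on an interval of length $1/N$ is at most $1/N$. The infimum and supremum of the path on that interval therefore form a bracket of $\mathcal L_2$-size at most $\sqrt{2/N}$. So the evaluation maps form a bounded class with polynomial bracketing numbers, and Corollary 1(a) gives both positive statements.

For the converse, use the sequence of Section 5 with $Q=1$ and $\nu$ the Lebesgue measure. Realize, as functions of $z$, a standard normal variable $\mathcal N$ and an independent uniform angle $\Theta$. Put
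$$f_t(v,z)=\cos\big(t\,\mathcal N(z)\,v^{-1/2}+\Theta(z)\big),\qquad X_i(t)=f_t(\xi_i).$$
Condition (5.1) holds. By Lemma 3(a),
$$\mathbb E|X_0(s)-X_0(t)|\le\frac{|s-t|}4\int_0^1v^{-1/2}dv\le|s-t|,$$
so (2.5) holds too.

We have $\langle f_s,f_t\rangle_v=\frac12e^{-(s-t)^2/(2v)}$. By Lemma 3(c), the finite dimensional limit $Z$ is stationary in $t$, and
$$\mathbb E\big(Z(t+h)-Z(t)\big)^2\ge\frac18\int_0^1\beta^{-1}(v)\big(1-e^{-h^2/(2v)}\big)dv\ge\frac{R^2(h^2)}{24}.$$
Covering $[0,1]$ by balls of radius $R(h^2)/10$ for the canonical metric thus requires at least $1/h$ balls.

By Fernique's theorem (1975), a stationary Gaussian process that is bounded on $[0,1]$ has a finite entropy integral. So the CLT would imply
$$\int_0^1\sqrt{\log(1/h)}\;dR(h^2)<\infty.$$
This is (2.2) for $Q=1$ and logarithmic $H$. By Part A, it is equivalent to (2.4) with $\gamma=1$. ∎
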